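# Fluctuation theorem for information flow by cancellation of currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosinberg and Horowitz obtained an integral fluctuation theorem for the partial entropy production $\Sigma$ of coupled Langevin systems with independent noises by comparing path probabilities. Here we give a shorter proof. The weight $e^{-\Sigma}$ cancels the dissipative current of the subsystem, so the ordinary density also solves the weighted Fokker-Planck equation. For a nonexploding process with smooth coefficients and a smooth positive density, this yields $\langle e^{-\Sigma}\rangle\le1$. Equality holds exactly when the backward path probability of the original derivation is normalized, as is tacitly assumed there. We verify this condition for linear feedback cooling when the initial density is bounded and its logarithmic gradient grows at most linearly. A nonlinear example shows that it cannot be dropped in general.

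## I. Introduction

A system under feedback can appear to violate the second law until the information exchanged with its controller is counted [1,2]. Along single trajectories, this balance takes the form of an integral fluctuation theorem (IFT), $\langle e^{-\Sigma}\rangle=1$, for the partial entropy production $\Sigma$. It is due to Shiraishi and Sagawa for jump processes [3] and to Rosinberg and Horowitz for Langevin processes [4]. The derivation in [4] posits a modified dynamics, evaluates forward and backward Onsager-Machlup actions, and matches their difference with $\Sigma$ term by term. Recent derivations for multiplicative noise [5] and for stationary feedback [6] take the same route.

In this Letter, we replace that calculation by a cancellation that can be read off from the definition of $\Sigma$, Eq. (13) below. One argument covers overdamped and underdamped motion, driving and multiplicative noise. It needs no path integral, Girsanov formula or inverse diffusion matrix. For smooth coefficients and a smooth positive density, it also shows that the IFT holds if and only if the modified dynamics does not escape to infinity in the allotted time.

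The strategy of exhibiting a solution of a weighted equation comes from Hummer and Szabo [7], and the conserved integral that makes it rigorous from Ge and Jiang [8]. Writing that equation with shifted derivatives is standard [9,10]. Two earlier observations are especially close to ours. First, the Supplemental Material of [4] expands the tilted generator of the stationary cooling model and notes that it annihilates the stationary density. Second, a general identity of Liu and Ou-Yang [11] formally contains the IFT for invertible diffusion matrices, if its free vector field is taken to be the subsystem's dissipative current. That route needs the Girsanov formula and a further stochastic calculation to recognize $\Sigma$, and its conditions of validity are left open in [11]. The simplification here comes from leaving both $\Sigma$ and the weighted operator unexpanded.

## II. Setup

The feedback-cooling model of [4] couples a velocity $v$ to a filtered measurement $y$,

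$$m\dot v=-\gamma v-\kappa y+\xi,\qquad \tau\dot y=v-y+\eta, \tag{1}$$

where $\xi$ and $\eta$ are independent white noises of intensities $2\gamma T$ and $\Delta$, and $k_B=1$.

The general case is no harder. Let $z=(x,y)\in\mathbb R^n$, where $x$ describes the subsystem and $y$ everything else. For times $0\le u\le t$, let $z$ obey the Itô equation

$$dz=(b+\nabla\cdot D)\,du+\sigma\,dW,\qquad D=\tfrac12\sigma\sigma^T=\mathrm{diag}(D_x,D_y). \tag{2}$$

The block form of $D$ expresses the independence of the noises. The density $p_u(z)$ satisfies

$$\partial_up=-\partial_x\cdot J^x-\partial_y\cdot J^y,\qquad (J^x,J^y)=bp-D\nabla p. \tag{3}$$

We split the drift of the subsystem into a reversible and a dissipative part,

$$b^x=r+D_xk. \tag{4}$$

*Standing assumptions.* The fields $b,\sigma,r,k$ are smooth on $[0,t]\times\mathbb R^n$. The process (2) does not explode, that is, reach infinity, by time $t$. Its density is smooth and positive on $[0,t]\times\mathbb R^n$, so that the observables below are defined. No growth bounds are imposed, and $D$ may be singular, as it is when $x$ contains both a position and a velocity.

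## III. Entropy production on the trajectory level

The entropy released by the subsystem into its medium is [5,12]

$$\Sigma^m=\int_0^t\big[k\circ(dx-r\,du)-\partial_x\cdot r\,du\big], \tag{5}$$

where $\circ$ is the Stratonovich product. For an overdamped particle subject to a force $F$, one has $r=0$ and $k=F/T$. For model (1), one has $x=v$, $D_x=\gamma T/m^2$, $r=-\kappa y/m$ and $k=-mv/T$. In both cases (5) is the dissipated heat divided by $T$.

Following [4], the contribution of $x$ to the rate of change of the joint entropy $-\ln p$ is

$$\dot s^x=\frac{\partial_x\cdot J^x}{p}-\partial_x\ln p\circ\dot x. \tag{6}$$

Let $\Delta s=\ln[p_0(x_0)/p_t(x_t)]$ be the change in the marginal entropy of $x$. The integrated information flow is $I^x=\int_0^t\dot s^xdu-\Delta s$, and the partial entropy production is

$$\Sigma=\Delta s+\Sigma^m+I^x=\Sigma^m+\int_0^t\dot s^x\,du. \tag{7}$$

Adding (5) and (6), we have $\Sigma=\int_0^t(w\circ dz+c\,du)$ with

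$$w=(k-\partial_x\ln p,\ 0),\qquad c=\frac{\partial_x\cdot J^x}{p}-(\partial_x+k)\cdot r. \tag{8}$$

## IV. Fluctuation theorems

Let $z^*$ start from the density $p_t$ and obey (2) with $b$ replaced by

$$b^*=\big(D_xk-r,\ \ 2D_y\partial_y\ln p-b^y\big), \tag{9}$$

all coefficients being evaluated at time $t-u$. Up to the sign change of the velocity, this is the modified dynamics of [4, Eqs. (13) and (18)]. It need not be guessed, since it emerges in the last step of the proof.

**Theorem.** *Under the standing assumptions,*

$$\langle e^{-\Sigma}\rangle=\mathrm{Prob}\big(z^*\text{ does not explode by time }t\big). \tag{10}$$

*In particular, $\langle e^{-\Sigma}\rangle=1$ if and only if the path probability of the modified dynamics is normalized.*

This normalization is what [4] uses in passing from a ratio of path probabilities to the IFT, so it is not an additional hypothesis. The second law $\langle\Sigma\rangle\ge0$ follows from (10) by convexity whether or not it holds.

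### A. Proof

*1. The weight shifts the derivatives.* Let $\Sigma_u$ be the entropy production up to time $u$. For a smooth function $\phi_u(z)$, put $G=(\nabla-w)\phi$. The Stratonovich chain rule gives

$$d(e^{-\Sigma_u}\phi)=(e^{-\Sigma_u}G)\circ dz+e^{-\Sigma_u}(\partial_u-c)\phi\,du.$$

The Itô correction to the first term is $e^{-\Sigma_u}\sum_{ij}D_{ij}(\partial_i-w_i)G_j\,du$. Therefore

$$d(e^{-\Sigma_u}\phi)=e^{-\Sigma_u}\big[(\partial_u+\mathcal L)\phi\,du+G\cdot\sigma\,dW\big], \tag{11}$$

with $\mathcal L\phi=b\cdot G+(\nabla-w)\cdot DG-c\phi$. The adjoint of $\mathcal L$ is the Fokker-Planck operator with a shifted gradient and a sink,

$$\mathcal L^\dagger q=-(\nabla+w)\cdot\big[bq-D(\nabla+w)q\big]-cq. \tag{12}$$

*2. The shift cancels the dissipative current.* By (8), $(\partial_x+w^x)p=kp$. For $q=p$, the bracket in (12) is thus $(rp,\,J^y)$, and

$$\mathcal L^\dagger p=-p\,(\partial_x+k)\cdot r-\partial_y\cdot J^y-cp=-\partial_x\cdot J^x-\partial_y\cdot J^y=\partial_up. \tag{13}$$

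At the formal level of [4–6], this already gives the IFT: the weighted density $\langle e^{-\Sigma_u}\delta(z-z_u)\rangle$ and $p_u$ solve the same equation from the same initial value. A complete proof must also account for probability lost at infinity, which we do by working in a ball.

*3. Localization.* Put $a=w+\nabla\ln p=(k,\partial_y\ln p)$, so that $(\nabla+w)(ph)=p(\nabla+a)h$ for any smooth $h$. Insert $q=ph$ in (12). The terms with no derivative on $h$ are those of (13), so

$$(\mathcal L^\dagger-\partial_u)(ph)=p\,(L^*-\partial_u)h,\qquad L^*=(2Da-b)\cdot\nabla+\nabla\cdot D\nabla. \tag{14}$$

Since $2Da-b=b^*$, the operator $L^*$ generates $z^*$. (Conjugation by $p$ is the usual way to obtain a reversed generator [13].)

Suppose that $D$ is positive definite, as in model (1) and the overdamped systems of [4]. Let $B$ be an open ball centered at the origin. We use one classical fact [14]: a linear second-order parabolic equation with smooth coefficients and positive definite leading matrix on $[0,t]\times\bar B$ has, for any initial value in $C_c^\infty(B)$, a solution that is smooth on $[0,t]\times\bar B$ and vanishes on $\partial B$.

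Given nonnegative $f,g\in C_c^\infty(B)$, take such solutions of

$$(\partial_u+\mathcal L)\phi=0,\quad\phi_t=f,\qquad\text{and}\qquad\partial_uh=L^*h,\quad h_0=g.$$

By (14), $\partial_u(ph)=\mathcal L^\dagger(ph)$. Both $\phi$ and $ph$ vanish on $\partial B$, so integration by parts shows that $\int_B\phi\,ph$ is constant in time:

$$\int_Bp_0\,g\,\phi_0=\int_Bp_t\,f\,h_t.$$

By (11) and Itô's formula, $e^{-\Sigma_u}\phi_u(z_u)$ and $h_{t-u}(z^*_u)$ have no drift. Stopped on leaving $B$, they are martingales, because all coefficients are bounded on $\bar B$. Both vanish at the exit. The last equality therefore reads

$$\big\langle e^{-\Sigma}g(z_0)f(z_t)\,\mathbf 1_B\big\rangle=\big\langle f(z_0^*)g(z_t^*)\,\mathbf 1_B\big\rangle^*, \tag{15}$$

where $\mathbf 1_B$ indicates that the whole path stays in $B$. For singular $D$, the same identity follows for all but countably many radii by adding a vanishing noise (see the Supplemental Material, SM). Let $B$ increase to $\mathbb R^n$, and then let $f$ and $g$ increase to $1$. Monotone convergence gives (10). ∎

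The ratio of path probabilities from which [4] starts is also a consequence of (15) (see SM).

### B. Feedback cooling

If model (1) starts from a Gaussian density, for instance its steady state, then $p_u$ stays Gaussian. The drift $b^*$ is affine, $z^*$ cannot explode, and $\langle e^{-\Sigma}\rangle=1$ for every $t$. The same holds for every smooth, positive, bounded $p_0$ with $|\nabla\ln p_0|\le C(1+|z|)$, because $b^*$ still grows at most linearly (see SM). This class contains any distribution that has already evolved under (1) for a positive time.

The second information IFT of [4] needs no separate argument, since the theorem allows any splitting (4). Choose $k=0$ and $r=b^x$, so that (5) equals $\gamma t/m$. The drift $b^*$ again grows at most linearly, and for the same initial densities (10) becomes

$$\Big\langle\frac{p_t(v_t)}{p_0(v_0)}\,e^{-I^v}\Big\rangle=e^{\gamma t/m}. \tag{16}$$

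### C. A case of failure

The IFT is stated in [4] for arbitrary forces, but the condition in the theorem can fail. Take two overdamped coordinates with $D$ the identity, $r=0$ and

$$b=\big(-x+|z|^2y,\ -y-|z|^2x\big). \tag{17}$$

This dynamics is rotation invariant, and $|z|$ evolves as for the Ornstein-Uhlenbeck drift $-z$. The process therefore does not explode, and the standard Gaussian is stationary. In that state,

$$b^*=\big(-x+|z|^2y,\ -y+|z|^2x\big).$$

The sum $S=x^*+y^*$ obeys $dS=(|z^*|^2-1)S\,du+dN$, where $N$ is twice a standard Brownian motion. With positive probability, $S_0>\max(10,1/t)$ and $|N|\le1$ throughout $[0,t]$. On this event, put $R=S-N$. As long as $R\ge10$, we have $S\ge0.9R$ and

$$\dot R\ge(S^2/2-1)S\ge R^2.$$

Hence $z^*$ explodes by time $1/S_0<t$. By (10), $\langle e^{-\Sigma}\rangle<1$ for every $t>0$, although the currents have Gaussian decay.

Such a deficit is an instance of absolute irreversibility [15]. Its link with explosion parallels the classical test for exponential martingales [16].

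## V. Conclusion

The fluctuation theorem for information flow rests on the single identity (13). The stochastic integral in $\Sigma$ removes the dissipative current of the subsystem from the Fokker-Planck equation, and the time integral restores its divergence. For smooth coefficients and a smooth positive density, the only obstruction to the IFT is a loss of probability at infinity, which (10) measures exactly.

## Supplemental Material

### A. Singular diffusion matrices

Consider any functional $\int(w\circ dz+c\,du)$ with smooth $w$ and $c$. Steps 1 and 3 prove (15) for it, with $b^*=2Da-b$, from three inputs: $D$ is positive definite; the smooth positive function $p$ solves $\partial_up=\mathcal L^\dagger p$; and the two processes start from $p_0$ and $p_t$.

Add to (2) an independent noise $\sqrt{2\epsilon}\,dW'$, so that $D$ becomes $D+\epsilon$. Keep the functions $b$, $p$ and $w$ unchanged, and replace $c$ by $c+\epsilon\,p^{-1}(\nabla+w)^2p$. By (12), $\mathcal L^\dagger p$ is unchanged. Thus (15) holds for the perturbed system, with modified drift $b^*+2\epsilon a$.

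Both sides of (15) depend only on the coefficients in $\bar B$. We may therefore multiply all Itô coefficients by a smooth compactly supported cutoff equal to $1$ near $\bar B$. The equations for $(z,\Sigma)$ and for $z^*$ then have uniformly bounded, uniformly Lipschitz coefficients that converge uniformly as $\epsilon\to0$. By the Doob and Gronwall inequalities, their solutions converge in probability, uniformly on $[0,t]$. The weights $e^{-\Sigma}$ stay bounded in $L^2$.

Hence (15) passes to the limit unless the law of $\sup_u|z_u|$ or of $\sup_u|z_u^*|$ has an atom at the radius of $B$. This excludes at most countably many radii.

### B. Non-Gaussian initial states

Let $p_0$ be smooth, positive and bounded, with $|\nabla\ln p_0|\le C(1+|z|)$. Below, $C$ denotes constants independent of $z$ and of $u\in[0,t]$.

The solution of (1) is $z_u=e^{Mu}(z_0+\zeta_u)$, where $M$ is the drift matrix and $\zeta_u$ is a centered Gaussian vector independent of $z_0$. Up to this linear change of variables, $p_u$ equals

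$$\rho_u(z)=\langle p_0(z-\zeta_u)\rangle.$$

This solves a heat equation with smooth bounded initial data, and it is positive and smooth up to $u=0$. Differentiating under the average gives

$$|\nabla\ln\rho_u(z)|\le C(1+|z|+\mu),\qquad \mu=\frac{\langle|\zeta_u|\,p_0(z-\zeta_u)\rangle}{\rho_u(z)}.$$

Choose $\alpha>0$ with $\langle e^{\alpha|\zeta_u|^2}\rangle\le2$ on $[0,t]$. The gradient bound implies $\ln p_0\ge-C(1+|z|^2)$. Two applications of Jensen's inequality then give

$$e^{\alpha\mu^2}\le\frac{2\sup p_0}{\rho_u(z)},\qquad \ln\rho_u(z)\ge\langle\ln p_0(z-\zeta_u)\rangle\ge-C(1+|z|^2).$$

Thus $\mu\le C(1+|z|)$. It follows that $\nabla\ln p_u$ and $b^*$ grow at most linearly, uniformly in $u$, which rules out explosion.

Finally, an arbitrary distribution evolved under (1) for a positive time has the form $p=\Gamma*\nu$, where $\Gamma$ is a nondegenerate centered Gaussian density and $\nu$ is a probability measure. Such a $p$ is smooth, positive and bounded. It satisfies $|\nabla\ln p(z)|\le C\mu$, where $\mu$ is now the mean of $|z-z'|$ under the probability $\Gamma(z-z')\nu(dz')/p(z)$.

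For small $\alpha$, the function $\Gamma e^{\alpha|\cdot|^2}$ is bounded, so Jensen's inequality gives $e^{\alpha\mu^2}\le C/p(z)$. Restricting $\nu$ to a ball of positive mass gives $\ln p\ge-C(1+|z|^2)$. Again $\mu\le C(1+|z|)$, so $p$ is an admissible initial density.

### C. Ratio of path probabilities

For $u<u'$, let $K_{u,u'}$ be the transition kernel of $z$ weighted by $e^{-(\Sigma_{u'}-\Sigma_u)}$. Let $K^*_{u',u}$ be the kernel of $z^*$ from time $t-u'$ to time $t-u$, with exploding paths discarded. Applying (15) on $[u,u']$ and letting $B$ increase to $\mathbb R^n$ gives

$$p_u(z)\,dz\;K_{u,u'}(z,dz')=p_{u'}(z')\,dz'\;K^*_{u',u}(z',dz).$$

Use this identity successively on the intervals of any partition of $[0,t]$. By the Markov property, the measure $e^{-\Sigma}\mathcal P$, where $\mathcal P$ is the law of $z$, has the same finite-dimensional marginals as the law $\tilde{\mathcal P}^*$ of $(z^*_{t-u})_{0\le u\le t}$ restricted to nonexploding paths. The two measures therefore coincide, and

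$$\Sigma=\ln\frac{d\mathcal P}{d\tilde{\mathcal P}^*},$$

which is Eq. (12) of [4].
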